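# Discarding One Action at a Time: A Short Proof of Matsushima's Theorem on Subjective Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Matsushima (1997) on players who learn their payoffs from experience. The theorem concerns finite, possibly non-recurrent environments in which states and signals have uniformly full support, the minimal payoff of each action is history-independent, and each player has a unique pure maximin action. Players are myopic maximizers with inertia and satisfy Matsushima's conditions on learning. The conclusion is that, with probability tending to one, they perceive a trivial game whose strictly dominant profile is the objective maximin profile, and they play this profile.

The original proof ranks the actions signal by signal in order to construct a history that eliminates all non-maximin actions. We observe that eliminating one action is enough, because each elimination is permanent. The recursive construction is then unnecessary. The proof is self-contained and adds no hypothesis. It also covers the single-person theorem with several maximin actions and gives an explicit geometric rate.

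**JEL Classification Numbers:** C72, D81, D83.

**Keywords:** inductive learning, subjective game, trivial game, maximin action, discarded action.

## 1. Introduction

This paper reconsiders the question of which game is eventually perceived by players who know the actions but not the payoffs. Matsushima (1997) answered it for a class of players who maximize myopically, display inertia, revise only the evaluation of what they have just experienced, and can be persuaded by a bounded run of bad outcomes. Under his conditions, restated in Sections 3 and 4, a player with a unique maximin action comes to rank every outcome of that action above every outcome of any other action. A game in which every player has such an action is called *trivial*.

The difficulty is that the conclusion concerns the whole table of payoff evaluations. An optimistic entry can be corrected only when its action is chosen, and the player may have no reason to choose it under her current beliefs. The original proof handles this with a doubly indexed array of actions, defined recursively by ranking the evaluations signal by signal. The array describes a history at whose end all non-maximin actions have been eliminated.

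We will instead call a single action *discarded* when it has zero choice probability and all of its evaluations lie below the maximin payoff. The proof then rests on three observations.

1. A discarded action stays discarded.
2. Unless all non-maximin actions are discarded, the player can be led to choose one of them. We do not need to control which one.
3. By inertia, she may keep this action until it has paid its minimum for long enough under every signal. When she leaves it, it is discarded.

Thus the number of remaining non-maximin actions never rises. While it is positive, it falls within a fixed time with probability bounded away from zero.

The paper proceeds as follows. Section 2 illustrates the argument. Section 3 states the single-person model and contains all the work. Section 4 deduces the main theorem. Section 5 compares the two proofs, and Section 6 discusses related models of learning.

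## 2. Discarding a Risky Action: An Example

We add a second risky project to Matsushima's example of a manager. The safe project always pays $0$, and each of the risky projects $x$ and $y$ pays $-100$ at worst. There are two signals, B and R. Suppose that the manager has just chosen the safe project, expects signal R, and holds the evaluations in Figure 1. She then chooses the safe project for sure.

| | signal B | signal R |
|---|---|---|
| safe | 70 | 0 |
| $x$ | 20 | −50 |
| $y$ | 60 | −10 |

**Figure 1: The Manager's Evaluations**

Project $x$ is not yet discarded, because of the entry $20$ in column B. Let signal B be repeated until the manager expects it and has corrected the entry $70$ to $0$. The safe project now looks no better than $x$, so some risky project is optimal. It happens to be $y$.

Let her take up $y$ and keep it by inertia, losing $100$ in each period, first under B and then under R. Both evaluations of $y$ become $-100$. Once she switches away, she never returns to $y$, whatever happens to $x$. Hence $x$ can be left to a later occasion.

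## 3. Maximin Actions

The model and Conditions 1–6 are those of Matsushima (1997, Section 3).

A decision problem $D$ has finite sets $A$ of actions, $\Omega$ of states and $\Phi$ of signals. A history $h^t$ lists the action, state, payoff and signal of each of the first $t$ periods, and $h^0$ is the null history. If action $a$ is chosen after history $h$, a state $\omega$ is drawn with probability $p^{(h)}(\omega\mid a)$. A signal $\phi$ is then drawn with probability $q^{(h)}(\phi\mid a,\omega)$, and the payoff is $u^{(h)}(a,\omega)$. The minimal payoff

$$\underline u(a)=\min_{\omega\in\Omega}u^{(h)}(a,\omega)$$

is assumed not to depend on $h$. Put $\underline u=\max_{a}\underline u(a)$.

**Definition 1:** The set of *maximin actions* is $A^*=\{a\in A:\underline u(a)=\underline u\}$.

A learning procedure is a pair $(d,\Gamma)$. At history $h$, the decision rule $d$ selects action $a$ with probability $d(h)(a)$. The evaluation rule $\Gamma$ assigns to each action $a$ real *evaluations* $v^{(a,\phi)}(h)$, one for each signal, and a probability distribution $\delta^{(a)}(h)$ on $\Phi$. The subjective expected payoff is

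$$V^{(a)}(h)=\sum_{\phi\in\Phi}\delta^{(a)}(h)(\phi)\,v^{(a,\phi)}(h).$$

We call $a$ *best* at $h$ if it maximizes $V^{(a)}(h)$, and *available* at $h$ if $d(h)(a)>0$.

**Definition 2:** The rule $d$ is *consistent* with $\Gamma$ if, at every history, each best action is available, and each available action is either best or the action chosen last.

In the following conditions, the number $\varepsilon\in(0,1]$ and the positive integer $s^*$ do not depend on the history.

**Condition 1 (Uniform Positive Lower Bound for $p,q$):** All the probabilities $p^{(h)}(\omega\mid a)$ and $q^{(h)}(\phi\mid a,\omega)$ are at least $\varepsilon$.

**Condition 2 (Law of Inertia):** At a non-null history, the action chosen last is available.

**Condition 3 (Uniform Positive Lower Bound for $d$):** If $a$ is available at $h$, then $d(h)(a)\ge\varepsilon$.

**Condition 4 (Minimal Evaluation):** $v^{(a,\phi)}(h)\ge\underline u(a)$ for all $a$, $\phi$ and $h$.

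**Condition 5 (Independence of Irrelevant Experiences):** A period with action $a$ and signal $\phi$ changes no evaluation other than $v^{(a,\phi)}$.

An *$(a,\phi)$-run* consists of $s^*$ consecutive periods, each with action $a$, payoff $\underline u(a)$ and signal $\phi$.

**Condition 6 (Uniform Adaptation):** If $h$ ends with an $(a,\phi)$-run, then $v^{(a,\phi)}(h)=\underline u(a)$, and $\delta^{(c)}(h)(\phi)=1$ for every $c\in A$.

**Definition 3:** A history is *reachable* from $h$ if it extends $h$ by zero or more periods and each added action is available when it is chosen.

We add one notion to this framework.

**Definition 4:** An action $a$ is *discarded* at $h$ if

$$d(h)(a)=0\quad\text{and}\quad v^{(a,\phi)}(h)<\underline u\ \text{ for all }\phi\in\Phi.$$

Let $X(h)$ be the number of non-maximin actions that are not discarded at $h$.

**Theorem 1:** *Assume Conditions 1–6 and the consistency of $d$ with $\Gamma$. Put $L=(|A^*|+|\Phi|)s^*+1$.*

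*(i) For every $t\ge0$,*

$$\Pr[X(h^t)>0]\le |A|\left(1-\frac{\varepsilon^{3L}}{|A|}\right)^{\lfloor t/L\rfloor}.$$

*In particular, the probability that all non-maximin actions are discarded at $h^t$ tends to one.*

*(ii) An action discarded at $h$ is discarded at every history reachable from $h$.*

This is Matsushima's Theorem 1, with a rate added to Part (i) and with Part (ii) stated for each action separately. Steps 1–3 below prove the three observations of the introduction, and Step 4 converts them into the bound.

**Proof of Theorem 1:**

*Step 1: A discarded action stays discarded.* Suppose that all evaluations of $a$ are below $\underline u$. Then $a$ is not best, because Condition 4 gives $V^{(a)}<\underline u\le V^{(a^*)}$ for any $a^*\in A^*$. If another action is chosen next, the evaluations of $a$ are unchanged by Condition 5. At the new history $a$ is therefore neither best nor the action chosen last, so by consistency it is discarded.

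A discarded action is not available, so this argument applies to it in every period of a reachable extension. This proves Part (ii), and shows that $X$ never increases along such an extension.

*Step 2: If $X(h)>0$, some non-maximin action can be made available within $|A^*|s^*$ periods.* Whenever an action $c$ is available, we can append a $(c,\phi)$-run for any $\phi$, taking in each period a state that yields $\underline u(c)$. The resulting history is reachable by Condition 2.

Take $b\notin A^*$ that is not discarded at $h$. If $b$ is available, we are done. Otherwise $v^{(b,\phi)}(h)\ge\underline u$ for some $\phi$, which we fix. As long as every best action is maximin, pick a best action $c$ and append a $(c,\phi)$-run. After each such run, Conditions 5 and 6 give

$$V^{(c)}=v^{(c,\phi)}=\underline u\le v^{(b,\phi)}=V^{(b)}$$

for every $c$ picked so far. Such a $c$ cannot be best unless $b$ is also best, so no action is picked twice. After at most $|A^*|$ runs, therefore, some non-maximin action is best, and hence available.

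*Step 3: This action can then be discarded in $|\Phi|s^*+1$ periods.* Let $a$ be the available non-maximin action found in Step 2. By Part (ii), it was not discarded at $h$. Append one $(a,\phi)$-run for each $\phi\in\Phi$, in any order, as Condition 2 permits. By Conditions 5 and 6, all evaluations of $a$ now equal $\underline u(a)<\underline u$. Append one period in which a best action is chosen. By Step 1, this action differs from $a$, and $a$ is then discarded.

*Step 4: The probability bound.* If $X(h^t)>0$, Steps 1–3 give a reachable extension of at most $L$ periods that lowers $X$. By Conditions 1 and 3, each of its actions, states and signals has conditional probability at least $\varepsilon$. The extension thus occurs with conditional probability at least $\varepsilon^{3L}$. Since $X\le|A|$ and $X$ almost surely never increases,

$$E[X(h^{t+L})\mid h^t]\le X(h^t)-\varepsilon^{3L}\,\mathbf 1_{\{X(h^t)>0\}}\le\left(1-\frac{\varepsilon^{3L}}{|A|}\right)X(h^t).$$

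Iterate this inequality $m=\lfloor t/L\rfloor$ times, starting from $X(h^0)\le|A|$. Part (i) follows because $\Pr[X(h^t)>0]\le E[X(h^t)]\le E[X(h^{mL})]$.

**Q.E.D.**

## 4. Subjective Games and Trivial Games

We now take the setting of Matsushima (1997, Section 4). The objective game is a finite game $G=(N,(A_i,u_i)_{i\in N})$. Each player $i$ meets randomly matched opponents repeatedly. She faces a decision problem $D_i$ whose states are their action profiles, $\Omega_i=A_{-i}$, and she uses a learning procedure $(d_i,\Gamma_i)$.

The history-independent minimal payoffs of $D_i$ are those of $G$:

$$\underline u_i(a_i)=\min_{a_{-i}\in A_{-i}}u_i(a_i,a_{-i}).$$

This identification is implicit in the original, where it is used to prove Property (iii) below. As in the original, each player has a unique maximin action $a_i^*$.

A one-to-one map $\eta_i:A_{-i}\to\Phi_i$ specifies the signal that player $i$ associates with each profile of her opponents. The players meet to play $G$ in period $S$, with personal histories $(h_i^{S-1})_{i\in N}$. Their *subjective game* $\hat G=(N,(A_i,\hat u_i)_{i\in N})$ and their mixed actions are

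$$\hat u_i(a_i,a_{-i})=v_i^{(a_i,\eta_i(a_{-i}))}(h_i^{S-1}),\qquad \sigma_i=d_i(h_i^{S-1}).$$

No independence between the players' histories is assumed.

**Definition 5:** The game $\hat G$ is *trivial* if each player $i$ has an action $a_i^+$ such that

$$\hat u_i(a_i^+,a'_{-i})>\hat u_i(a_i,a_{-i})\quad\text{for all }a_i\ne a_i^+\text{ and all }a_{-i},a'_{-i}\in A_{-i}.$$

The profile $(a_i^+)_{i\in N}$ is then strictly dominant. It is also Pareto-efficient among pure profiles, since at any other profile a player whose action differs is strictly worse off.

The main theorem is the following.

**Theorem 2 (Matsushima):** *For each $i\in N$, assume that $D_i$ and $(d_i,\Gamma_i)$ satisfy Conditions 1–6, that $d_i$ is consistent with $\Gamma_i$, and that the maximin action $a_i^*$ is unique. For every $\xi\in(0,1]$ there is a positive integer $S^*$ such that, for each $S\ge S^*$, the following hold together with probability at least $1-\xi$:*

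*(i) $\hat G$ is trivial;*

*(ii) $a_i^+=a_i^*$ for every $i$;*

*(iii) for every $i$, every $a_i\neq a_i^*$ and all $a_{-i},a'_{-i}\in A_{-i}$,*

$$\hat u_i(a_i^*,a'_{-i})\ \ge\ \underline u_i=\min_{a''_{-i}\in A_{-i}}u_i(a_i^*,a''_{-i})\ >\ \hat u_i(a_i,a_{-i});$$

*(iv) $\sigma_i(a_i^*)=1$ for every $i$.*

**Proof of Theorem 2:** Let $\varepsilon_i$ and $s_i^*$ be player $i$'s constants, and put $L_i=(1+|\Phi_i|)s_i^*+1$. By Theorem 1 and the union bound, the probability that some player $i$ has an action $a_i\ne a_i^*$ not discarded at $h_i^{S-1}$ is at most

$$\sum_{i\in N}|A_i|\left(1-\frac{\varepsilon_i^{3L_i}}{|A_i|}\right)^{\lfloor (S-1)/L_i\rfloor}.$$

This is at most $\xi$ for all large $S$. Outside this event, Definition 4 gives (iv) and the strict inequality in (iii), while Condition 4 gives the weak inequality in (iii). Hence $a_i^*$ satisfies the requirement of Definition 5. At most one action of a player can do so, which proves (i) and (ii).

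**Q.E.D.**

## 5. Discussions

Several ingredients come from Matsushima (1997). The runs of minimal payoffs under a constant signal are his. Step 1 is his argument for Part (ii), applied to one action. His two-project example and his informal summary of Theorem 1 also describe an action being discredited under every signal and then abandoned, which is the idea of Step 3. That summary does not explain why an action that is currently unused should ever be chosen, and his formal proof meets this difficulty with the recursive array. The contribution here is Step 2 together with the reduction to a single discard. Step 4 is a standard drift estimate.

The saving comes from the order in which evaluations are lowered. The original proof fixes a signal and moves through the actions, then repeats this for every signal. Each change of action must be justified by maximization, and so the array needs rules for ranking, breaking ties and filling unused positions. Step 3 fixes an action and moves through the signals. This needs no comparison of actions, since inertia permits the action and full support permits every signal.

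Under the uniqueness assumption of Theorem 2, even the repetition in Step 2 disappears. The whole construction is then at most one run of the maximin action, one run of a single non-maximin action for each signal, and one further period. Its length is at most $(|\Phi|+1)s^*+1$, however many actions there are. The original construction, which treats all actions together, has length $|A||\Phi|s^*+1$. For this reason, when the maximin action is unique, the number of actions does not enter the exponent of $\varepsilon$ in our bound.

## 6. Learning and Maximin Choice

The mechanism by which bad experiences remove an action from use, and thereby prevent their own correction, is well known. Denrell and March (2001) call it the hot stove effect. Sarin and Vahid (1999) obtain convergence to the maximin action for a myopic decision maker who keeps one payoff assessment for each action. Sarin (2000) obtains it from bounded memory, and Vostroknutov (2012) from weighted averages that favor recent payoffs. The present proof uses the same mechanism. Those three models have no signal-dependent evaluations or changing beliefs about signals, so their results do not give the entry-by-entry conclusion that triviality requires.

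Matsushima (1998a, 1998b) continues the study of such learning rules and of subjective games. I have seen only the abstracts of these two papers, and the comparison in Section 5 is with the 1997 proof. I know of no other proof of Theorem 2.

## References

Denrell, J. and J. G. March (2001): "Adaptation as Information Restriction: The Hot Stove Effect," *Organization Science* 12, 523–538.

Matsushima, H. (1997): "Procedural Rationality and Inductive Learning I: Towards a Theory of Subjective Games," discussion paper, University of Tokyo. (The copy used here lacks a title page, and these bibliographic details are given from memory.)

Matsushima, H. (1998a): "Learning about Stochastic Payoff Structures," Discussion Paper CIRJE-F-7, University of Tokyo.

Matsushima, H. (1998b): "Towards a Theory of Subjective Games," Discussion Paper CIRJE-F-9, University of Tokyo.

Sarin, R. (2000): "Decision Rules with Bounded Memory," *Journal of Economic Theory* 90, 151–160.

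Sarin, R. and F. Vahid (1999): "Payoff Assessments without Probabilities: A Simple Dynamic Model of Choice," *Games and Economic Behavior* 28, 294–309.

Vostroknutov, A. (2012): "Non-Probabilistic Decision Making with Memory Constraints," *Economics Letters* 117, 303–305.
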